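\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Reusing One Noise Covariance Estimate: False Alarms of the Leading Eigenvalue Test for Complex $F$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leading eigenvalue test (Roy's largest root test) for a signal in unknown colored noise whitens $p$ observations of dimension $m$ with a covariance estimate built from $n\geq m$ noise-only samples. Its nominal false alarm rate is an average over that estimate. A receiver that keeps one estimate for many blocks of data experiences the conditional rate instead. For complex Gaussian noise and a fixed nominal level, we find all limit laws of this rate as $m,p\to\infty$, whatever the relative sizes of $m$, $n$ and $p$. They form a one-parameter family, given by transition probabilities of the extended Airy process. When $p$ is proportional to $m$, the conditional rate converges to the nominal one if and only if $(n-m)/m^{3/4}\to\infty$. It is asymptotically zero or one if this ratio tends to zero. We also show that concentration of this rate has a cost. Let $m,n,p$ grow proportionally with $\lim m/n<1$. Then no eigenvalue based detector whose conditional rate concentrates has asymptotic power above its level against a rank-one signal below the phase transition threshold.
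\end{abstract}

\section{Introduction}
A standard way to detect a signal in noise of unknown covariance is to whiten the observations with an estimate formed from noise-only samples. The whitened sample covariance is then an $F$-matrix, and its leading eigenvalue is a natural statistic for a rank-one signal \cite{nadakuditi,johnstoneRoy,chamain}. Dharmawansa, Atapattu, Evans and Sithamparanathan \cite{source} derived the exact receiver operating characteristic of this test for a non-random signal. They examined two configurations closely. In the first, the number $n$ of noise-only samples equals the dimension $m$. In the second, $m$, $n$ and the number $p$ of observations grow proportionally. There the test detects signals above a phase transition threshold and misses the {\it weak} signals below it.

These probabilities are averages over the noise-only samples, as if a new set were collected for every decision. If the receiver estimates the noise once and then tests block after block, its long-run fraction of false alarms is the conditional probability $Q$ of an alarm given the estimate. The mean of $Q$ is the nominal level $\alpha$, but $Q$ need not be near its mean. We ask how many noise-only samples make $Q$ close to $\alpha$, and what a detector gives up by having this property.

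Performance conditional on training data is a classical concern. It underlies the Reed--Mallett--Brennan rule for the loss in signal-to-noise ratio \cite{reed}. Conditional false alarm rates have been studied for control charts \cite{gandy} and for matched filters with shrinkage covariance estimates \cite{robinson}. For the leading eigenvalue of an $F$-matrix, the unconditional Tracy--Widom limit is established in \cite{johnstone2008,han}. The same limit holds for Wishart matrices whose non-random covariance has a regular edge \cite{elkaroui}. Applied conditionally, such results point to $Q\to\alpha$ in the proportional regime, and we claim no novelty for that special case. To our knowledge, neither the boundary of this behavior nor the law of $Q$ on the boundary has been determined.

In this paper we determine both for complex Gaussian noise, including the singular case $p<m$. For fixed $\alpha$, as $m,p\to\infty$ with any $n\geq m$, the limit law of $Q$ depends only on the limit of
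\begin{align}\label{tau}
\tau=\frac{(nm)^{1/3}\left(\sqrt n-\sqrt m\right)^{4/3}}{2p}.
\end{align}
It is the law of the probability that the top point of the extended Airy process exceeds the Tracy--Widom quantile at time $\tau$, given all the points at time $0$ (Theorem~\ref{thm limit}). For $p$ proportional to $m$, the transition occurs when $n-m$ is of order $m^{3/4}$, so the two configurations of \cite{source} lie on opposite sides of it. We also give a finite dimensional bound, which shows that false alarms repeat when $n-m$ is small and $p$ is large (Theorem~\ref{thm finite}).

Our second main result concerns the proportional regime with $\lim m/n<1$. For real data, statistics that use all the eigenvalues are known to have some power against weak signals \cite{johnstone2020}, so the blindness of the leading eigenvalue looks like a defect of that statistic. We show, for complex data, that every eigenvalue based detector whose conditional false alarm rate concentrates is equally blind (Theorem~\ref{thm weak}).

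Several ideas in the proofs come from elsewhere. Diagonalizing conditional expectations by orthogonal polynomials is familiar from Gibbs samplers \cite{diaconis}. Identity (\ref{minor}) is a form of the Giambelli property of orthogonal polynomial ensembles \cite{giambelli}. Borodin and Olshanski \cite{borodin} take scaling limits through the three-term recurrence, heuristically in the Airy case; see also \cite{bornemann}. We add the compactness estimate needed here. Theorem~\ref{thm weak} follows the principle of \cite{bks} that noise sensitive and noise stable functions are asymptotically uncorrelated.

{\it Notation}: The superscript $\dagger$ denotes the adjoint, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We write $\mathcal{CW}_m(n,\bs\Sigma)$ for the complex Wishart law and $(x)_k=x(x+1)\cdots(x+k-1)$. The Schur polynomial of a partition $\kappa$ is $\sch_\kappa$; a matrix argument stands for its eigenvalues. A product $\prod_{c\in\kappa}$ runs over the contents $c=j-i$ of the boxes $(i,j)$ of $\kappa$. An {\it $(N,w)$-ensemble} consists of $N$ points with joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i w(\lambda_i)$. Throughout,
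\begin{align*}
a=n-m,\qquad N=\min(m,p),\qquad M=\max(m,p),\qquad T=n+p.
\end{align*}

\section{Detection Problem Formulation}
One block of observations is
\begin{align}\label{model}
\bs x_i=\bs\mu s_i+\bs n_i,\qquad i=1,\ldots,p,
\end{align}
where $\bs\mu\in\mathbb C^m$ and $s_i\in\mathbb C$ are unknown and non-random, and the $\bs n_i\sim\mathcal{CN}_m(\bs 0,\bs\Sigma)$ are independent. The model of \cite{source} has $s_i=1$. With $\gamma=\bs\mu^\dagger\bs\Sigma^{-1}\bs\mu\sum_i|s_i|^2$, the hypotheses are
\begin{align*}
\mathcal H_0:\ \gamma=0,\qquad\qquad\mathcal H_1:\ \gamma>0.
\end{align*}
Let $\bs R=\sum_i\bs x_i\bs x_i^\dagger$. Let $\bs S\sim\mathcal{CW}_m(n,\bs\Sigma)$, $n\geq m$, be the corresponding sum over independent noise-only samples. The non-zero eigenvalues of $\bs S^{-1}\bs R$ are $\bs\lambda=(\lambda_1,\ldots,\lambda_N)$. They are unchanged when all data are multiplied by $\bs\Sigma^{-1/2}$, so we take $\bs\Sigma=\bs I_m$. Unless stated otherwise, expectations are under $\mathcal H_0$.

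An {\it eigenvalue based detector} raises an alarm with probability $\varphi(\bs\lambda)\in[0,1]$, where $\varphi$ is symmetric. Its false alarm probability is $P_F=\E\varphi$, and its detection probability $P_D$ is the mean of $\varphi$ under $\mathcal H_1$. Its {\it realized false alarm rate} is
\begin{align}
Q_\varphi=\E\left[\varphi(\bs\lambda)\,|\,\bs S\right].
\end{align}
If $\bs S$ is kept while independent signal-free blocks are tested, the fraction of alarms converges almost surely to $Q_\varphi$. We call a sequence of detectors {\it reusable} if $\Var Q_\varphi\to0$. For the leading eigenvalue test of level $\alpha\in(0,1)$, we write
\begin{align}
Q=\Pr\left\{\lambda_{\max}>t\,|\,\bs S\right\},\qquad\text{where}\quad\Pr\left\{\lambda_{\max}>t\right\}=\alpha.
\end{align}

\begin{rk}
In the original coordinates, $Q$ is a function of the eigenvalues of $\bs\Sigma^{-1}\bs S$. Its law is free of $\bs\Sigma$, but a receiver that does not know $\bs\Sigma$ cannot compute its value.
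\end{rk}

The limits of $Q$ involve the {\it extended Airy process} $\mathcal A(s)=\{\mathcal A_1(s)>\mathcal A_2(s)>\cdots\}$. This is the stationary determinantal process with kernel $\int_0^\infty e^{-z(s-s')}\Ai(x+z)\Ai(x'+z)\,dz$ for $s\geq s'$, and minus the same integral over $(-\infty,0)$ for $s<s'$. It is a reversible Markov process \cite[Theorem 2.8]{katori}, and $\mathcal A_1(s)$ has the unitary Tracy--Widom distribution function $\mathcal F_2$. With $\zeta=\mathcal F_2^{-1}(1-\alpha)$, define
\begin{align}\label{Qs}
Q_s=\Pr\left\{\mathcal A_1(s)>\zeta\,|\,\mathcal A(0)\right\}\quad(0\leq s<\infty),\qquad Q_\infty=\alpha.
\end{align}
In particular, $Q_0$ is a Bernoulli variable with mean $\alpha$.

\section{Dependence of the Eigenvalues on the Noise Estimate}
We first compute conditional expectations given $\bs S$ in an orthonormal system. We then expand the relevant functions of $\bs\lambda$ in this system and find the limit of their coefficients.

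\subsection{An Exact Expansion}
Let $\bs y=(y_1,\ldots,y_m)$ be the eigenvalues of $\bs S^{-1}$. By the classical densities \cite{james},
\begin{align}\label{ensembles}
\bs\lambda\ \text{ is an }\left(N,\ \lambda^{M-N}(1+\lambda)^{-T}\right)\text{-ensemble},\qquad
\bs y\ \text{ is an }\left(m,\ y^{-n-m}e^{-1/y}\right)\text{-ensemble},
\end{align}
both on $(0,\infty)$. For any $(N,w)$-ensemble, let $\phi_j$, $j\geq-N$, be the orthonormal polynomial in $L^2(w)$ of degree $N+j$ with positive leading coefficient. In both cases of (\ref{ensembles}), it exists when $2j+2\leq a$. For a partition $\kappa$ with at most $N$ parts, put
\begin{align}\label{Phi}
\Phi_\kappa(\bs\lambda)=\frac{\det\left[\phi_{\kappa_i-i}(\lambda_l)\right]_{i,l=1,\ldots,N}}{\det\left[\phi_{-i}(\lambda_l)\right]_{i,l=1,\ldots,N}}.
\end{align}
These functions are orthonormal by Andr\'eief's identity. By the Cauchy--Binet formula, $\Phi_\kappa$ is a positive multiple of $\sch_\kappa$ plus a combination of the $\sch_\nu$ with $\nu\subsetneq\kappa$. We write $\Psi_\kappa(\bs y)$ for the functions (\ref{Phi}) of the second ensemble. Both families are defined for $2\kappa_1\leq a$.

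Put $\bs W=\bs R+\bs S\sim\mathcal{CW}_m(T,\bs I_m)$ and $\bs V=\bs W^{-1/2}\bs R\bs W^{-1/2}$. These matrices are independent, because the two polar factors of an $m\times T$ standard Gaussian matrix are independent. For a fixed positive definite $\bs C$ and $\kappa_1\leq T-m=p+a$, the Wishart moment formulas \cite{james,khatri} read
\begin{align}\label{moments}
\E\,\sch_\kappa(\bs C\bs R)=\sch_\kappa(\bs C)\prod_{c\in\kappa}(p+c),\qquad
\E\,\sch_\kappa(\bs C\bs W^{-1})=\sch_\kappa(\bs C)\prod_{c\in\kappa}(p+a-c)^{-1}.
\end{align}
The matrix $\bs S^{-1}$ is similar to $(\bs I_m-\bs V)^{-1}\bs W^{-1}$. The eigenvalues of $(\bs I_m-\bs V)^{-1}$ are $1+\lambda_l$, where $\lambda_l=0$ for $l>N$. Hence
\begin{align}\label{twoway}
\E\left[\sch_\kappa(\bs\lambda)\,|\,\bs S\right]=\sch_\kappa(\bs y)\prod_{c\in\kappa}(p+c),\qquad
\E\left[\sch_\kappa(\bs y)\,|\,\bs\lambda\right]=\frac{\sch_\kappa(1+\lambda_1,\ldots,1+\lambda_m)}{\prod_{c\in\kappa}(p+a-c)}.
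\end{align}
The last numerator is $\sch_\kappa(\bs\lambda)$ plus a combination of the $\sch_\nu(\bs\lambda)$ with $\nu\subsetneq\kappa$.

It follows that $\E[\Phi_\kappa|\bs S]$ lies in the span of the $\Psi_\nu$ with $\nu\subseteq\kappa$, and that $\E[\Psi_\kappa|\bs\lambda]$ lies in the span of the $\Phi_\nu$ with $\nu\subseteq\kappa$. Thus $\E[\Phi_\kappa\Psi_\nu]=0$ unless $\nu=\kappa$. With $\rho_\kappa=\E[\Phi_\kappa\Psi_\kappa]$, we therefore have $\E[\Phi_\kappa|\bs S]=\rho_\kappa\Psi_\kappa$ and $\E[\Psi_\kappa|\bs\lambda]=\rho_\kappa\Phi_\kappa$. Compare the coefficients of $\sch_\kappa$ in these two relations, using (\ref{twoway}). The first comparison shows that $\rho_\kappa>0$, and the product of the two gives $\rho_\kappa^2$. This proves the following theorem.

\begin{thm}\label{thm exact}
Let $n\geq m$ and $p\geq1$. If $\kappa$ has at most $N$ parts and $2\kappa_1\leq n-m$, then
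\begin{align*}
\E\left[\Phi_\kappa(\bs\lambda)\,|\,\bs S\right]=\rho_\kappa\Psi_\kappa(\bs y),\qquad
\rho_\kappa=\prod_{c\in\kappa}\left(\frac{p+c}{p+n-m-c}\right)^{1/2}.
\end{align*}
\end{thm}

\subsection{Multiplicative Functionals}
In any $(N,w)$-ensemble, let $f=\prod_l(1-h(\lambda_l))$ with $0\leq h\leq1$. Let $K$ be the projection of $L^2(w)$ onto the span of the $\phi_j$ with $j<0$, and let $G=I-KhK$, acting on the range of $K$. Andr\'eief's identity gives $\E f=\det G$. When this is positive, define
\begin{align}\label{B}
B=-(I-K)\,h\,K\,G^{-1},\qquad B_{ij}=\langle\phi_i,B\phi_j\rangle\quad(i\geq0>j).
\end{align}
For a partition $\kappa$, let $\mathcal I$ be the set of non-negative terms of the infinite sequence $(\kappa_i-i)_{i\geq1}$, and let $\mathcal J$ be the set of negative integers missing from it. This is a bijection between partitions and pairs of finite sets of equal size. Andr\'eief's identity also gives $\E[f\Phi_\kappa]=\det[\langle\phi_{\kappa_i-i},(1-h)\phi_{-l}\rangle]_{i,l}$. Since $(1-h)K=(K+B)G$, expansion along the rows with $\kappa_i-i<0$ yields
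\begin{align}\label{minor}
\E\left[f\Phi_\kappa\right]=\pm\,\E f\,\det\left[B_{ij}\right]_{i\in\mathcal I,\,j\in\mathcal J},
\end{align}
with a sign that depends only on $\kappa$.

Return to (\ref{ensembles}) and fix an integer $0\leq j_1\leq a/2$. Put
\begin{align}\label{d}
d_j=\prod_{c=0}^{j}\left(\frac{p+c}{p+a-c}\right)^{1/2}\ (0\leq j<j_1),\qquad
d_j=\prod_{c=j+1}^{-1}\left(\frac{p+c}{p+a-c}\right)^{1/2}\ (-N\leq j<0),
\end{align}
and $d_j=0$ otherwise. Then $0\leq d_j\leq1$. Splitting $\kappa$ into its diagonal hooks shows that $\rho_\kappa=\prod_{j\in\mathcal I\cup\mathcal J}d_j$ when $\kappa_1\leq j_1$. Let $D=\operatorname{diag}(d_j)$, and let $P$ be the projection onto the coordinates $0\leq j<j_1$.

Write $\mathcal D(C,C')=\det(I+C^\dagger C')$. For real matrices, this is the sum of the products of all corresponding minors of $C$ and $C'$. Let $f^\circ$ be the orthogonal projection of $f(\bs\lambda)$ onto the span of the $\Phi_\kappa$ with $\kappa_1\leq j_1$. Let $f'(\bs y)$ be a multiplicative functional of the second ensemble, with operator $B'$. Theorem~\ref{thm exact} and (\ref{minor}) give
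\begin{align}
\E\,(f^\circ)^2&=(\E f)^2\,\mathcal D(PB,PB),\label{id1}\\
\E\left(\E[f^\circ|\bs S]\right)^2&=(\E f)^2\,\mathcal D(DBD,DBD),\label{id2}\\
\E\left[f^\circ f'\right]&=\E f\,\E f'\,\mathcal D(DBD,PB').\label{id3}
\end{align}
Here $B$ is padded with zero columns if $N<m$.

\subsection{The Scaling Limit of the Coefficients}
Consider a sequence of $(N,w)$-ensembles with recurrence
\begin{align}\label{rec}
\lambda\phi_j=q_{j+1}\phi_{j+1}+b_j\phi_j+q_j\phi_{j-1},\qquad q_{-N}=0,
\end{align}
and put $e_j=q_j+b_j+q_{j+1}$. Suppose that there are numbers $\epsilon\to0$ and integers $j_*$, with $\epsilon N\to\infty$ and $\epsilon j_*\to\infty$, such that:
\begin{itemize}
\item[(C1)] $q_j$ and $b_j$ are defined and non-decreasing for $-N\leq j\leq j_*$;
\item[(C2)] $e_{j+1}-e_j=(1+o(1))\,\epsilon^3q_0$, uniformly for $\epsilon j$ in any bounded set.
\end{itemize}
For bounded $\epsilon j$, these conditions imply $0\leq q_{j+1}-q_j=O(\epsilon^3q_0)$ and $q_j\sim q_0$.

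Rescale the points by $\eta=(\lambda-e_0)/(\epsilon^2q_0)$. Let $\mathcal C$ consist of the continuous, compactly supported functions $h:\mathbb R\to[0,1]$ and the indicators of half-lines $(x,\infty)$. For $h\in\mathcal C$, let $f_h=\prod_l(1-h(\eta_l))$, with operator $B_h$ as in (\ref{B}). We find the limit of $B_h$ in three steps.

{\it Strong convergence.} Identify $\phi_j$, $-N\leq j<j_*$, with the function $\epsilon^{-1/2}\one_{[j\epsilon,(j+1)\epsilon)}(z)$. Map the orthogonal complement of these polynomials isometrically into $L^2(\epsilon j_*,\infty)$. Then $L^2(w)$ becomes a closed subspace of $L^2(\mathbb R)$. Let $X_\epsilon$ be the self-adjoint operator that acts as multiplication by $\eta$ on this subspace and as the scalar $-1/\epsilon$ on its complement. For small $\epsilon$, $h(X_\epsilon)$ vanishes on the complement, so we may take $K$ to be multiplication by $\one_{z<0}$.

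For $g\in C_c^\infty(\mathbb R)$, let $g_\epsilon$ be the step function with values $g_j=g(j\epsilon)$. By (\ref{rec}), the value of $X_\epsilon g_\epsilon$ on the $j$th cell is
\begin{align*}
\frac{q_{j+1}(g_{j+1}-g_j)-q_j(g_j-g_{j-1})+(e_j-e_0)g_j}{\epsilon^2q_0}.
\end{align*}
Thus $g_\epsilon\to g$ and $X_\epsilon g_\epsilon\to Xg$, where $X=d^2/dz^2+z$. The operator $X$ is essentially self-adjoint on $C_c^\infty(\mathbb R)$. The unitary transform with kernel $\Ai(\eta-z)$ carries $X$ to multiplication by $\eta$, and $K$ to the Airy kernel. Since $(X_\epsilon-i)^{-1}(X-i)g\to g$, we have strong resolvent convergence. As $X$ has no eigenvalues, $h(X_\epsilon)\to h(X)$ strongly for every $h\in\mathcal C$ \cite[Section VIII.7]{reedsimon}.

{\it A tail bound.} Fix $x\in\mathbb R$, and let $j_0=\lfloor x/\epsilon\rfloor$ and $l=\lceil1/\epsilon\rceil$. For all $j\leq j_0+l$, conditions (C1) and (C2) give
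\begin{align*}
b_j+\frac{q_j}{1+\epsilon}+(1+\epsilon)q_{j+1}\leq b_{j_0+l}+(2+\epsilon^2)q_{j_0+l+1}=e_0+\epsilon^2q_0\left(x+2+o(1)\right).
\end{align*}
On the set $\{\eta\geq x+3\}$, induction in (\ref{rec}) from $j=-N$ therefore shows that $\phi_{j+1}\geq(1+\epsilon)\phi_j>0$ for these $j$, once $\epsilon$ is small. In particular, $0<l\phi_{j_0}\leq\phi_{j_0}+\cdots+\phi_{j_0+l-1}$ on this set. The sum has squared norm $l$ in $L^2(w)$. Hence $\|\one_{\eta\geq x+3}\,\phi_j\|^2\leq\epsilon(1+\epsilon)^{-2(j_0-j)}$ for $j\leq j_0$, and
\begin{align}\label{tail}
\limsup\sum_{j<z/\epsilon}\left\|\one_{\eta\geq x+3}\,\phi_j\right\|^2\leq e^{-2(x-z)}\qquad(z\leq x).
\end{align}

{\it Compactness.} Let $h\in\mathcal C$ vanish below $x_0$. Fix a large number $Z$ and an integer $k$. Let $\Pi$ project onto the step functions on $k$ equal subintervals of $[-Z,0)$. Let $\Pi_\epsilon$ be the same projection with the endpoints rounded up to multiples of $\epsilon$, so that $\|\Pi_\epsilon-\Pi\|_2\to0$. Write $\bs\phi=(\phi_j(\lambda))_{-Z/\epsilon\leq j<0}$; on this vector, $\Pi_\epsilon$ acts by averaging over blocks. Applying (\ref{tail}) with $(x,z)=(x_0-3,-Z)$ and with $(x,z)=(Z-3,0)$, we get
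\begin{align}\label{split}
\left\|h(X_\epsilon)(K-\Pi_\epsilon)\right\|_2^2\leq e^{-2(Z+x_0-3)}+e^{-2(Z-3)}+\int_{x_0\leq\eta<Z}\left\|\bs\phi-\Pi_\epsilon\bs\phi\right\|^2w\,d\lambda+o(1).
\end{align}

To bound the integral, put $\dot\phi_j=q_j(\phi_j-\phi_{j-1})/(\epsilon q_0)$. The constants below depend only on $Z$ and $x_0$. On the range of integration, (\ref{rec}) gives
\begin{align*}
\dot\phi_{j+1}-\dot\phi_j=\frac{\lambda-e_j}{\epsilon q_0}\,\phi_j=O(\epsilon)\,\phi_j.
\end{align*}
So the oscillation of $\dot\phi_j$ over $-Z/\epsilon<j<0$ is $O(\epsilon^{1/2}\|\bs\phi\|)$. If $\max|\dot\phi_j|$ exceeds twice this oscillation, then $\phi_j$ is monotone in $j$ with steps of size at least $\epsilon\max|\dot\phi_j|/3$. In that case $\epsilon^{1/2}\|\bs\phi\|$ is at least a constant times $\max|\dot\phi_j|$. In either case, $|\phi_j-\phi_{j-1}|=O(\epsilon^{3/2}\|\bs\phi\|)$, and therefore $\|\bs\phi-\Pi_\epsilon\bs\phi\|\leq(C/k)\|\bs\phi\|$. For $k\geq2C$, this yields $\|\bs\phi-\Pi_\epsilon\bs\phi\|^2\leq2(C/k)^2\|\Pi_\epsilon\bs\phi\|^2$. Orthonormality gives $\int\|\Pi_\epsilon\bs\phi\|^2w\,d\lambda=k$, so the integral in (\ref{split}) is at most $2C^2/k$.

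Choosing first $Z$ and then $k$, we make $\limsup\|h(X_\epsilon)(K-\Pi)\|_2$ arbitrarily small. By Fatou's lemma, the same bound holds for $X$. Since $\Pi$ has finite rank, strong convergence now gives $h(X_\epsilon)K\to h(X)K$ in Hilbert--Schmidt norm. Applying this to $\sqrt h$ shows that $Kh(X_\epsilon)K\to Kh(X)K$ in trace norm. The limit $G_h^\infty=I-Kh(X)K$ has determinant $\E f_h(\mathcal A(0))\geq\mathcal F_2(x_0)>0$, so it is invertible. We have proved the following lemma.

\begin{lem}\label{lem scaling}
Under (C1) and (C2), for every $h\in\mathcal C$,
\begin{align*}
\E f_h\to F_h:=\E f_h(\mathcal A(0)),\qquad\left\|B_h-B_h^\infty\right\|_2\to0,
\end{align*}
where $B_h^\infty=-(I-K)h(X)K(G_h^\infty)^{-1}$ does not depend on the sequence of ensembles.
\end{lem}

\section{Realized False Alarm Rate of the Largest Eigenvalue Based Test}

\subsection{Finite Dimensional Analysis}
When $n-m$ is small, Theorem~\ref{thm exact} covers few partitions, so we argue directly. We use Pisier's inequality \cite[Theorem 2.2]{pisier}: for a Lipschitz function $g$ and independent standard real Gaussian vectors $\bs\xi,\bs\xi'$,
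\begin{align}\label{pisier}
\E\left|g(\bs\xi)-g(\bs\xi')\right|\leq\sqrt{\pi/2}\;\E\left\|\nabla g(\bs\xi)\right\|.
\end{align}
For fixed $\bs S$, the variable $Y=\log\lambda_{\max}$ is a function of the $2mp$ standard real Gaussians in the block. Let $\bs u$ be a unit vector maximizing $\bs u^\dagger\bs R\bs u/\bs u^\dagger\bs S\bs u$. First-order perturbation gives $\|\nabla Y\|^2=2/(\bs u^\dagger\bs R\bs u)$ almost everywhere. The vector $\bs u$ is proportional to $\bs W^{-1/2}\bs v$, where $\bs v$ is a unit leading eigenvector of $\bs V$. Since $\bs W$ is independent of $\bs V$ and $\E\bs W^{-1}=\bs I_m/(p+a)$,
\begin{align*}
\|\nabla Y\|^2=2\left(1+\lambda_{\max}^{-1}\right)\bs v^\dagger\bs W^{-1}\bs v,\qquad
\E\left[\|\nabla Y\|^2\,\middle|\,\bs V\right]=\frac{2\left(1+\lambda_{\max}^{-1}\right)}{p+a}.
\end{align*}
Apply (\ref{pisier}) to a function of $Y$ that rises linearly from $0$ to $1$ on a short interval starting at $\log t$. Average over $\bs S$ and shrink the interval. With $\psi$ denoting the density of $\lambda_{\max}$, we obtain
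\begin{align*}
2\,\E\left[Q(1-Q)\right]\leq t\,\psi(t)\sqrt{\frac{\pi(1+1/t)}{p+a}}.
\end{align*}

By (\ref{ensembles}), $t^{a+2}\psi(t)$ is proportional to
\begin{align*}
\left(\frac{t}{1+t}\right)^{T}\int_{[0,t]^{N-1}}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\left(1-\frac{\lambda_i}{t}\right)^2w(\lambda_i)\,d\lambda_i,
\end{align*}
which increases with $t$. Hence $\alpha=\int_t^\infty\psi\geq t\psi(t)/(a+1)$. Combining the two bounds gives the following theorem.

\begin{thm}\label{thm finite}
Let $n\geq m$, $p\geq1$ and $\alpha\in(0,1)$. If two independent signal-free blocks are tested with the same $\bs S$, then
\begin{align*}
\Pr\left\{\text{no alarm in the second}\,|\,\text{alarm in the first}\right\}=\frac{\E[Q(1-Q)]}{\alpha}\leq\frac{n-m+1}{2}\sqrt{\frac{\pi(1+1/t)}{p+n-m}}.
\end{align*}
\end{thm}

For $n=m$, we have $1+1/t=(1-\alpha)^{-1/(mp)}$ \cite{source}. With $p=100$, for example, a false alarm recurs in the next block with probability above $0.91$, for every $m$ and every $\alpha\leq0.1$.

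\subsection{High Dimensional Analysis}
Fix $\alpha$, let $m,p\to\infty$, and suppose that $\tau$ in (\ref{tau}) tends to $s\in[0,\infty]$. We show that $Q$ converges in law to $Q_s$. Note that $\tau$ is within constant factors of $a\min(a,m)^{1/3}/p$. Passing to subsequences, we may assume that $a$ is bounded or that $a\to\infty$.

If $a$ is bounded, then $s=0$. Moreover, $\lambda_{\max}\geq\bs x_1^\dagger\bs S^{-1}\bs x_1$, which is a ratio of independent gamma variables with shapes $m$ and $a+1$. Thus $t\to\infty$, and Theorem~\ref{thm finite} gives $\E[Q(1-Q)]\to0$. Since $\E Q=\alpha$, the limit law is that of $Q_0$. From now on, $a\to\infty$.

{\it The recurrence coefficients.} The polynomials of the first ensemble in (\ref{ensembles}) are Jacobi polynomials with parameters $(M-N,-T)$ in the variable $1+2\lambda$. Their recurrence has $b_j=u_j+v_j$ and $q_j^2=u_{j-1}v_j$, where
\begin{align}\label{uv}
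u_j=\frac{(M+j+1)(N+a-j-1)}{(a-2j-1)(a-2j-2)},\qquad v_j=\frac{(N+j)(M+a-j)}{(a-2j)(a-2j-1)}.
\end{align}
Take $j_*=\lfloor a/4\rfloor$. For $-N\leq j\leq j_*$, the decreasing factor in each numerator is at least as large as both factors in its denominator. The logarithmic derivatives in $j$ are therefore positive, which proves (C1).

For $|j|=o(\min(a,N))$, we have $u_j\sim u=M(N+a)/a^2$ and $v_j\sim v=N(M+a)/a^2$. The logarithmic derivatives are asymptotic to
\begin{align*}
\ell_u=\frac4a+\frac1M-\frac1{N+a},\qquad\ell_v=\frac4a+\frac1N-\frac1{M+a}.
\end{align*}
Hence $e_{j+1}-e_j\sim u\ell_u+v\ell_v+\sqrt{uv}\,(\ell_u+\ell_v)$ and $q_0\sim\sqrt{uv}$. Define $\epsilon^3$ as the ratio of these two expressions. With $\omega^2=pn/(m(p+a))$, it equals
\begin{align}\label{eps}
\epsilon^3=(1+\omega)\left(\frac4a+\frac1p-\frac1n\right)+\left(1+\frac1\omega\right)\left(\frac4a+\frac1m-\frac1{p+a}\right).
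\end{align}
Since $u/v=(a^{-1}+N^{-1})/(a^{-1}+M^{-1})\geq1$, we have $a^{-1}+N^{-1}\leq\epsilon^3\leq16(a^{-1}+N^{-1})$. Thus $\epsilon\to0$ and $1/\epsilon=o(\min(a,N))$, which proves (C2).

For the ensemble $\bs y$, formula (\ref{uv}) holds with $N$ replaced by $m$ and the two factors containing $M$ deleted. The same argument gives (C1) and (C2) with
\begin{align*}
\epsilon_0^3=\left(1+\sqrt{\frac nm}\right)\left(\frac4a-\frac1n\right)+\left(1+\sqrt{\frac mn}\right)\left(\frac4a+\frac1m\right)=\frac{(\sqrt n+\sqrt m)^4}{nma}.
\end{align*}
Observe that $\tau=a/(2p\epsilon_0)$. If $a/p\to0$, then $\epsilon\sim\epsilon_0$ by (\ref{eps}). If $a/p$ is bounded away from zero, then $\tau\to\infty$ and $\epsilon^{-1}\log(1+a/p)\to\infty$. Every subsequence has a further subsequence of one of these two kinds, so
\begin{align}\label{time}
\frac{1}{2\epsilon}\log\left(1+\frac ap\right)\to s.
\end{align}

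{\it The second moment.} Let $f=f_h(\bs\lambda)$ with $h=\one_{(\zeta,\infty)}$. Write $F=1-\alpha$, $B^\infty$ and $G^\infty$ for the corresponding limits. By Lemma~\ref{lem scaling}, $\E f\to F$. The events $\{f=1\}$ and $\{\lambda_{\max}\leq t\}$ are nested, so $\E[f|\bs S]-(1-Q)\to0$ in mean square.

Fix $U>0$ and take $j_1=\lceil U/\epsilon\rceil$. The function $\mathcal D$ is continuous in Hilbert--Schmidt norm. Hence (\ref{id1}) and $f^2=f$ give
\begin{align*}
\E\left(f-f^\circ\right)^2\to F-F^2\,\mathcal D\left(\one_{z<U}B^\infty,\one_{z<U}B^\infty\right).
\end{align*}
Because $h(X)$ is a projection, $I+(B^\infty)^\dagger B^\infty=(G^\infty)^{-1}$, and so $\mathcal D(B^\infty,B^\infty)=1/F$. The limit above therefore vanishes as $U\to\infty$. Conditional expectation is a contraction, so we may replace $f$ by $f^\circ$ and let $U\to\infty$ at the end.

For $c=O(1/\epsilon)$, we have $\log\frac{p+a-c}{p+c}\sim\log(1+a/p)$ uniformly. By (\ref{d}) and (\ref{time}), the step function $d_{\lfloor z/\epsilon\rfloor}$ converges boundedly and almost everywhere to $e^{-s|z|}\one_{z<U}$. Thus $D$ converges strongly, and $DBD$ converges in Hilbert--Schmidt norm. Put $C_s=e^{-s|z|}B^\infty e^{-s|z|}$, with $C_\infty=0$. Then (\ref{id2}) gives
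\begin{align}\label{second}
\E(1-Q)^2\to F^2\,\mathcal D(C_s,C_s).
\end{align}
The limit is $F^2$ for $s=\infty$ and $F$ for $s=0$. Since $1-Q\in[0,1]$ has mean $F$, these two cases are settled.

{\it The critical case.} Let $0<s<\infty$. Then $a/p\to0$, so Lemma~\ref{lem scaling} applies to $\bs y$ with the same $\epsilon$ as for $\bs\lambda$. From (\ref{id3}), for every $h\in\mathcal C$,
\begin{align}\label{mixed}
\E\left[(1-Q)f_h(\bs y)\right]\to F\,F_h\,\mathcal D(C_s,B_h^\infty).
\end{align}

To identify these limits, we repeat the calculation for the stationary $N\times N$ Hermitian Ornstein--Uhlenbeck process. Its eigenvalues form an $(N,e^{-\lambda^2/2})$-ensemble, with $q_j=\sqrt{N+j}$ and $b_j=0$. Conditions (C1) and (C2) hold with $\epsilon=N^{-1/3}$. By Mehler's formula and the Karlin--McGregor formula, conditional expectation over a time $s\epsilon$ multiplies $\Phi_\kappa$ by $e^{-s\epsilon|\kappa|}$. So (\ref{id3}) holds with $d_j=e^{-s\epsilon|j+1|}$, and the limit is again the right side of (\ref{mixed}). On this scale, the largest eigenvalues at finitely many times converge jointly to the extended Airy process \cite{fnh,tracy}. Therefore
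\begin{align}\label{airy}
\E\left[(1-Q_s)f_h(\mathcal A(0))\right]=F\,F_h\,\mathcal D(C_s,B_h^\infty).
\end{align}
Use (\ref{airy}) at time $2s$ with $h=\one_{(\zeta,\infty)}$. By reversibility and the Markov property,
\begin{align}\label{airy2}
\E(1-Q_s)^2=\Pr\left\{\mathcal A_1(0)\leq\zeta,\ \mathcal A_1(2s)\leq\zeta\right\}=F^2\,\mathcal D(C_{2s},B^\infty)=F^2\,\mathcal D(C_s,C_s).
\end{align}

The functionals $f_h$ with continuous $h\in\mathcal C$ include the constant $1$, are closed under products, and generate the $\sigma$-field of $\mathcal A(0)$. Their linear combinations are therefore dense in its $L^2$ space. Let $g$ be such a combination. It is bounded, and Lemma~\ref{lem scaling} gives convergence of all its moments, so $g(\bs y)\to g(\mathcal A(0))$ in law. Expanding the square and using (\ref{second})--(\ref{airy2}), we find
\begin{align*}
\E\left(1-Q-g(\bs y)\right)^2\to\E\left(1-Q_s-g(\mathcal A(0))\right)^2.
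\end{align*}
The right side can be made arbitrarily small. Hence $Q\to Q_s$ in law.

Finally, $\mathcal D(C_s,C_s)=\sum_{k\geq0}\|\wedge^kC_s\|_2^2$. Each term is non-increasing in $s$, and the term $k=1$ is strictly decreasing because $B^\infty\neq0$. We have proved the following theorem.

\begin{thm}\label{thm limit}
Fix $\alpha\in(0,1)$. Let $m,p\to\infty$ with any $n\geq m$, and suppose that $\tau\to s\in[0,\infty]$. Then $Q$ converges in law to $Q_s$ of (\ref{Qs}). For finite $s$,
\begin{align*}
\Var Q_s=\Pr\left\{\mathcal A_1(0)>\zeta,\ \mathcal A_1(2s)>\zeta\right\}-\alpha^2,
\end{align*}
which decreases strictly from $\alpha(1-\alpha)$ to $0$ as $s$ goes from $0$ to $\infty$.
\end{thm}

Applying the theorem along subsequences gives the sample size requirement.

\begin{cor}\label{cor size}
For fixed $\alpha$ and $m,p\to\infty$, the leading eigenvalue test is reusable if and only if $\tau\to\infty$. If $m/p$ has a limit in $(0,\infty)$, this condition is $(n-m)/m^{3/4}\to\infty$. If instead $m/n$ has a limit in $(0,1)$, it is $p/m^{4/3}\to0$.
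\end{cor}

\begin{rk}
We can write $2\tau=1/(p\sigma^2)$, where $\sigma=(nm)^{-1/6}(\sqrt n-\sqrt m)^{-2/3}$ is the relative Tracy--Widom scale of the smallest eigenvalue of $\bs S$. Thus $\tau$ compares the relative variance $1/p$ contributed by one block with the variance fixed in the noise estimate. This explains why longer blocks make reuse harder.
\end{rk}

\subsection{Weak Signals}
Now let $m/p\to c_1\in(0,\infty)$, $m/n\to c_2\in(0,1)$ and $\gamma/p\to\bar\gamma$. Put
\begin{align*}
r=\sqrt{c_1+c_2-c_1c_2},\qquad\bar\gamma_{\rm p}=\frac{c_2+r}{1-c_2},\qquad\delta(\theta)=\frac{r\theta}{c_1+c_2+c_2\theta}.
\end{align*}
Here $\bar\gamma_{\rm p}$ is the phase transition threshold \cite{source,djo}. The function $\delta$ is increasing, and $\delta(\bar\gamma_{\rm p})=1$ because $r^2-c_2^2=(c_1+c_2)(1-c_2)$. We first show that, below the threshold, the subsequential limits of $P_D-P_F$ are analytic functions of $\delta(\bar\gamma)$. We then show that reusability forces them to vanish near zero.

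Let $x_l=\lambda_l/(1+\lambda_l)$ and $\bs x=(x_1,\ldots,x_N)$. Under $\mathcal H_0$, these points form an $(N,x^\beta(1-x)^a)$-ensemble on $(0,1)$, with $\beta=M-N$. For a rank-one non-centrality, the density in \cite{james} gives the likelihood ratio
\begin{align}\label{LR}
e^{-\gamma}\sum_{k\geq0}\frac{(T)_k\,\gamma^k}{(m)_k(p)_k}\,\sch_{(k)}(\bs x)=\sum_{k\geq0}e^{-\gamma}\frac{\gamma^k}{k!}\,L_k,\qquad L_k=\frac{\sch_{(k)}(\bs x)}{\E\,\sch_{(k)}(\bs x)}.
\end{align}
The second form follows because the ratio has mean one for every $\gamma$.

Let $J_i$ be the orthonormal polynomial of degree $i$ for this weight. Let $\Xi_j$ be the function (\ref{Phi}) of this ensemble for the one-part partition $(j)$. In the determinantal formula for $\sch_{(k)}$, expand the row $x^{N-1+k}$ in the $J_i$. The terms with $i\leq N-2$ drop out, which leaves
\begin{align*}
L_k=\sum_{j=0}^k\xi_{k,j}\,\Xi_j,\qquad\xi_{k,j}=\frac{\langle x^{N-1+k},J_{N-1+j}\rangle}{\langle x^{N-1+k},J_{N-1}\rangle}.
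\end{align*}
Rodrigues' formula and integration by parts give, for $l\geq i$,
\begin{align*}
\langle x^l,J_i\rangle=\frac{l!\,(l+\beta)!}{(l-i)!\,(l+\beta+a+i+1)!}\left(\frac{(2i+a+\beta+1)\,(i+a)!\,(i+a+\beta)!}{i!\,(i+\beta)!}\right)^{1/2}.
\end{align*}
Consequently,
\begin{align}\label{xi}
\xi_{k,j}=\frac{k(k-1)\cdots(k-j+1)}{(T+k)_j}\left(\frac{T+2j-1}{T-1}\cdot\frac{(n)_j\,(p+a)_j}{(m)_j\,(p)_j}\right)^{1/2}
\leq\sqrt{2j+1}\left(\frac{k}{T+k}\sqrt{\frac{n(p+a)}{mp}}\right)^{j}.
\end{align}
If $k/p\to\theta<\bar\gamma_{\rm p}$, then $\xi_{k,j}\to\delta(\theta)^j$ for each $j$, and (\ref{xi}) provides a summable majorant.

Let $\varphi$ be any sequence of eigenvalue based detectors. Every subsequence has a further subsequence along which $\E[\varphi\,\Xi_j]\to\varphi_j\in[-1,1]$ for all $j$. We work along it. The function $H(z)=\sum_{j\geq1}\varphi_jz^j$ is analytic for $|z|<1$, and dominated convergence gives
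\begin{align}\label{analytic}
\E\left[\varphi L_k\right]-P_F\to H(\delta(\theta))\qquad\text{whenever }k/p\to\theta\in[0,\bar\gamma_{\rm p}).
\end{align}
The left side lies in $[-1,1]$ for every $k$. Hence (\ref{analytic}) also holds after averaging over a random $k$ with $k/p\to\theta$ in probability. By (\ref{LR}), it follows that $P_D-P_F\to H(\delta(\bar\gamma))$ when $\bar\gamma<\bar\gamma_{\rm p}$.

To use reusability, we introduce an auxiliary alternative. In (\ref{model}), let $\bs\mu=\sqrt\theta\,\bs u$ with $\bs u$ uniform on the unit sphere and $0<\theta<\bar\gamma_{\rm p}$. Let the $s_i$ be independent $\mathcal{CN}(0,1)$ variables, and call the resulting detection probability $P_D'$. Here $\gamma/p\to\theta$ in probability, so $P_D'-P_F\to H(\delta(\theta))$.

Given $\bs u$, we have $\bs R\sim\mathcal{CW}_m(p,\bs I_m+\theta\bs u\bs u^\dagger)$. Multiplying all data by $(\bs I_m+\theta\bs u\bs u^\dagger)^{-1/2}$ leaves $\bs\lambda$ unchanged and restores the null law of $\bs R$. The alternative then affects only $\bs S$, whose likelihood ratio is
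\begin{align*}
\Lambda(\bs S)=(1+\theta)^n\,\E_{\bs u}\,e^{-\theta\bs u^\dagger\bs S\bs u}.
\end{align*}
Thus $P_D'-P_F=\operatorname{Cov}(Q_\varphi,\Lambda)$. Put $\vartheta=\theta/(1+\theta)$, and let $\bs u'$ be an independent copy of $\bs u$. The Wishart Laplace transform and $\E|\bs u^\dagger\bs u'|^{2j}=j!/(m)_j$ give
\begin{align*}
\E\Lambda^2=\E\left(1-\vartheta^2|\bs u^\dagger\bs u'|^2\right)^{-n}=\sum_{j\geq0}\frac{(n)_j}{(m)_j}\,\vartheta^{2j}\leq\sum_{j\geq0}\left(\frac{n\vartheta^2}{m}\right)^j.
\end{align*}
This stays bounded if $\vartheta^2<c_2$. If $\Var Q_\varphi\to0$, the Cauchy--Schwarz inequality then shows that $H(\delta(\theta))=0$ for all small $\theta>0$. Hence $H$ vanishes identically. The original subsequence was arbitrary, so we have proved the following theorem.

\begin{thm}\label{thm weak}
Let $m,n,p\to\infty$ with $m/p\to c_1\in(0,\infty)$, $m/n\to c_2\in(0,1)$ and $\gamma/p\to\bar\gamma<\bar\gamma_{\rm p}$. Then $P_D-P_F\to0$ for every reusable sequence of eigenvalue based detectors.
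\end{thm}

In this regime, the leading eigenvalue test is reusable by Corollary~\ref{cor size}. For $c_1,c_2\in(0,1)$, its power tends to one when $\bar\gamma>\bar\gamma_{\rm p}$ \cite[Section IV-B]{source}; see also \cite{djo,hou}. Together with Theorem~\ref{thm weak}, this gives an optimality property.

\begin{cor}\label{cor opt}
Let $c_1,c_2\in(0,1)$. Among reusable sequences of eigenvalue based detectors with $P_F\to\alpha$, the leading eigenvalue test has the largest limiting power at every $\bar\gamma\neq\bar\gamma_{\rm p}$.
\end{cor}

\begin{rk}
Theorem~\ref{thm weak} and Corollary~\ref{cor opt} concern functions of $\bs\lambda$ only. They do not constrain detectors that use knowledge of $\bs\Sigma$, $\bs\mu$ or the $s_i$, such as a test on the sample mean when the $s_i$ are known to be equal. They make no claim at $\bar\gamma=\bar\gamma_{\rm p}$.
\end{rk}

\section{Conclusion}
We have found the limit laws of the false alarm rate that the leading eigenvalue test realizes when one noise estimate is reused, for complex Gaussian noise, a fixed level and $m,p\to\infty$. For blocks of length proportional to the dimension, the nominal rate is realized exactly when the surplus $n-m$ of noise-only samples is much larger than $m^{3/4}$. With a much smaller surplus, the noise estimate alone decides almost every signal-free test. In the proportional regime with $\lim m/n<1$, an eigenvalue based detector cannot both realize its nominal rate and have power above that rate against weak signals. Real-valued data and levels that tend to zero with the dimension are not covered by these limit theorems.

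\end{document}
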